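\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\begin{document}

\title{Selfish Cops and Simultaneous Moves:\\When Competition Raises the Cop Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the game of ``Selfish Cops and Active Robber'' (SCAR) every cop is a
separate player. The capturing cops take a fraction $1-\varepsilon$ of a
discounted reward and the other cops divide the rest. We ask how many such cops
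are needed for some \emph{subgame perfect equilibrium} (SPE) to end in capture.
With turn-based moves the classic cop number $c(G)$ always suffices. With
simultaneous, independently randomized moves, the answer depends on whether the
reward is shared. If $\varepsilon>0$, then $c(G)$ cops have a positional SPE
which captures with probability one. If $\varepsilon=0$, \emph{no function of
$c(G)$ bounds the number of cops needed}: for every discount factor and every
$K$ there is a graph of cop number two on which, wherever at most $K$ cops
start, the robber has a starting vertex from which every SPE has capture
probability zero. We also treat undiscounted payoffs, equal to plus or minus
the capture time together with arbitrary bounded prizes, and prove that $c(G)$
cops always have a positional SPE with finite expected capture time.
\end{abstract}

\section{Introduction\label{sec01}}

This paper concerns the number of \emph{competing} cops needed to catch a
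robber on a finite connected graph $G$. In the classic \emph{cops and robbers}
(CR) game \cite{bonato2011,nowakowski1983,quilliot1978} one player directs all
the cops, and the required number is the cop number $c(G)$. Konstantinidis and
Kehagias \cite{scar} introduced \emph{Selfish Cops and Active Robber} (SCAR),
where each cop acts for himself. A capture releases a unit reward, discounted
at rate $\gamma$. The captors receive the fraction $1-\varepsilon$ and the
other cops receive the fraction $\varepsilon$.

It is natural to suspect that competition makes more cops necessary. However,
the \emph{selfish cop number} of \cite{scar}, defined through the existence of
a capturing Nash equilibrium, turned out to equal $c(G)$. The same authors had
shown earlier \cite{concurrent} that $c(G)$ is also unchanged when cooperating
cops and the robber move \emph{simultaneously}. Three matters are left open in
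\cite[Section 6]{scar}: the effect of subgame perfection, the combination of
selfishness with simultaneous moves, and the existence of equilibria when the
payoff is undiscounted capture time. We address all three.

Our main result is that selfishness and simultaneity, each harmless by itself,
can together raise the number of cops without bound. More precisely, we prove
the following about \emph{subgame perfect equilibria} (SPE).

\begin{enumerate}
\item \emph{Simultaneous moves, winner takes all} (Theorem \ref{thm:main}). For
every $K\geq2$ there is a graph $G_{K}$ with $c(G_{K})=2$ and $O(K^{18})$
vertices such that the following holds for $\varepsilon=0$ and all
$\gamma\leq1-1/K$. Wherever at most $K$ cops start, the robber has a starting
vertex from which \emph{every} SPE has capture probability zero. Strategies may
be randomized and may depend on the whole history.

\item \emph{Simultaneous moves, shared reward} (Theorem \ref{thm:share}). If
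$\varepsilon>0$, however small, then on every graph any $k\geq c(G)$ cops have
a randomized positional SPE which captures with probability one.

\item \emph{Turn-based moves} (Theorem \ref{thm:turn}). With $k\geq c(G)$ cops,
every SPE is capturing if $\varepsilon>0$, and some SPE is capturing if
$\varepsilon=0$.

\item \emph{Simultaneous moves, no discounting} (Theorem \ref{thm:time}). Let
each cop lose, and each of one or more robbers gain, one unit per round until
the first capture, at which arbitrary bounded prizes are paid. With
$k\geq c(G)$ cops there is a randomized positional SPE with finite expected
capture time.
\end{enumerate}

The reason for the first result is simple. A robber who moves simultaneously
forces the cops to guess. Some guesses prepare a capture by the cop who makes
them, while others prepare a capture by a rival. A cop who gets nothing from a
rival's success abandons the second kind of guess, and this leaves the robber a
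safe route. The work lies in realizing this situation in a graph, in a way
which survives additional cops and promises of future favors.

The closest earlier papers are \cite{scar} and \cite{concurrent}. Further
results on turn-based multi-player pursuit appear in \cite{gcr,trigger}, and
two selfish cops chasing a passive robber, with either kind of moves, are
studied in \cite{passive}. Teams whose members randomize independently against
an adversary are studied in \cite{brice2026,kalogiannis2022,stengel1997}; in
their basic model the members have a common objective. Fink's theorem
\cite{fink1964} gives a randomized positional equilibrium in every finite
discounted stochastic game, but that equilibrium need not capture (see Remark
\ref{rem:notall}). Undiscounted pursuit with two players and zero-sum payoffs
is treated in \cite{concurrent,patek1999}. In a different model, with costly
actions and learning agents, the simulations of \cite{zhao2022} find that
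sharing \emph{harms} coordinated hunting.

Several of our tools are borrowed. The conflict between the cops is a
``battle of the sexes'' \cite{luce1957}. The robber's habitat is an incidence
graph, a standard source of large cop numbers \cite{aigner1984,bonato2013}, and
steering the robber by guarding his exits is familiar from capture time
constructions such as \cite{brandt2017}. The existence proofs use Selten's
trembles \cite{selten1975} and the tree formula for hitting times
\cite{chaiken1982,freidlin}; what we add are bounds on the capture time which
do not depend on the size of the trembles.

Section \ref{sec02} defines the game, and Section \ref{sec03} disposes of the
turn-based case. Section \ref{sec04} contains the two theorems on discounted
simultaneous play and their consequence for the selfish cop number. Section
\ref{sec05} treats undiscounted payoffs, and Section \ref{sec06} lists open problems.

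\section{Preliminaries\label{sec02}}

We write $\widetilde{\Gamma}_{k}(G|s_{0},\gamma,\varepsilon)$ for
\emph{concurrent SCAR} with $k$ cops and initial state $s_{0}$. It combines the
movement rules of \cite{concurrent} with the rewards of \cite{scar}.

\subsection{Basics}

All graphs are finite, simple, undirected and connected. The closed
neighborhood of a vertex $x$ is $N[x]$, and $\Delta=\max_{x}|N[x]|$. In classic
CR the cops (as a group) and the robber move alternately, and $c(G)$ is the
least number of cops who can force capture. Since $G$ is connected, $c(G)$ cops
can do so from every position. Logarithms are natural.

\subsection{States and Rules}

The players are the cops $C_{1},\ldots,C_{k}$ and the robber $R$. A
\emph{state} $s=(x^{1},\ldots,x^{k},x^{R})$ lists their vertices, with
$x^{R}\notin\{x^{1},\ldots,x^{k}\}$. The set of states is $S$.

In each round $1,2,\ldots$ all players $i$ simultaneously choose \emph{moves}
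$a^{i}\in N[x^{i}]$. Cop $C_{i}$ \emph{captures} if $a^{i}=a^{R}$, or if
$a^{i}=x^{R}$ and $a^{R}=x^{i}$ (capture ``en passant''). For the joint move
$a$ we set $\mathbf{T}(s,a)=\tau$ if some cop captures, in which case the game
ends. Otherwise the next state is $\mathbf{T}(s,a)=a$. The \emph{capture time}
$T_{C}\in\{1,2,\ldots,\infty\}$ is the number of rounds played.

Observe that $C_{i}$ can capture only if $a^{R}\in N[x^{i}]$. We call a move of
the robber \emph{safe} if it lies in no cop's closed neighborhood.

\subsection{Histories and Strategies}

A \emph{history} $h$ is a finite legal sequence of states starting at $s_{0}$;
thus no capture has yet occurred in $h$. A \emph{strategy} $\sigma^{i}$ assigns
to each history a probability distribution $\sigma^{i}(\cdot|h)$ on the moves
of player $i$. The players randomize independently, so the \emph{profile}
$\sigma$ gives the joint move $a$ probability $\sigma(a|h)=\prod_{i}\sigma
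^{i}(a^{i}|h)$. A profile is \emph{positional} if these distributions depend
only on the current state, and \emph{deterministic} if they are point masses.
It is \emph{capturing} from $s_{0}$ if $T_{C}<\infty$ with probability one.

\subsection{Payoffs}

Throughout, $\gamma\in(0,1)$ and $\varepsilon\in[0,\frac12]$. If $j<k$ cops
capture, each of them has \emph{share} $(1-\varepsilon)/j$ and every other cop
has share $\varepsilon/(k-j)$. If all cops capture, each has share $1/k$. A
cop's payoff is his share times $\gamma^{T_{C}-1}$, and the robber's payoff is
$-\gamma^{T_{C}-1}$. All payoffs are zero if $T_{C}=\infty$.\footnote{In
\cite{scar} the exponent is $T_{C}$, which only rescales the payoffs. That
paper also requires $\varepsilon\leq1/k$. We allow $\varepsilon\leq\frac12$ so
that $\varepsilon$ can stay fixed as $k$ varies; Theorem \ref{thm:main} lies
within the original range.} We will use two properties of the shares.

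\begin{enumerate}
\item[(P1)] Every share is at least $\varepsilon/k$.

\item[(P2)] A non-capturing cop's share is at most $\varepsilon$. If $k\leq K$
and $\varepsilon\leq1/K$, a capturing cop's share is at least $1/K$.
\end{enumerate}

Given $\sigma$, let $Q^{i}(h)$ be the expected payoff of player $i$ in the
subgame after $h$, with time counted from the start of that subgame. The
robber's expected loss is
\[
U(h)=-Q^{R}(h)=Q^{1}(h)+\cdots+Q^{k}(h).
\]
We write $Q^{i}(h|a^{j}=v)$ and $U(h|a^{j}=v)$ for the same quantities when the
next move of player $j$ is set to $v$ and all other decisions follow $\sigma$.
These are defined even when $\sigma^{j}(v|h)=0$. For a positional profile we
replace $h$ by its last state.

\subsection{Equilibria}

A profile is an SPE if there is no history after which some player gains by
changing his own strategy. By the one-shot deviation principle for discounted
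games \cite{fudenberg1983}, this holds iff
\begin{equation}
\forall h,\forall i,\forall v:\quad Q^{i}(h|a^{i}=v)\leq Q^{i}(h).
\label{eq:oneshot}
\end{equation}
In that case equality holds in (\ref{eq:oneshot}) whenever $\sigma^{i}(v|h)>0$.

\section{Subgame Perfection in Turn-Based SCAR\label{sec03}}

We begin with the original game of \cite{scar}, which serves as a benchmark. In
this section only, the players move one at a time in cyclic order, a state also
records whose turn it is, and time is counted in turns. Capture occurs when the
robber shares a vertex with a cop. The shares are as above and are multiplied
by $\gamma^{T_{C}}$, so $U=1$ at a capture state.

\begin{theorem}
\label{thm:turn}Consider turn-based SCAR with $k\geq c(G)$ cops, any $\gamma$
and any initial state.

\begin{enumerate}
\item If $\varepsilon>0$, every SPE is capturing.

\item For every $\varepsilon$, including $\varepsilon=0$, there is a
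deterministic capturing SPE.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $d(s)<\infty$ be the least number of turns in which cooperating cops can
force capture from $s$. Suppose $d(s)>0$. If the robber has the turn, all his
moves decrease $d$. If a cop has the turn, at least one of his moves does.

For the first part, fix an SPE. We claim that $U(h)\geq(\gamma\varepsilon
/k)^{d(s)}$ when $h$ ends at $s$, and use induction on $d(s)$. The step is
immediate at a turn of the robber. At a turn of $C_{i}$, he can move to a
history $h^{\prime}$ with smaller $d$, so (P1) gives $U(h)\geq Q^{i}%
(h)\geq\gamma(\varepsilon/k)U(h^{\prime})$. Hence $U\geq u_{0}$ at all
histories, for some $u_{0}>0$. Choose $n$ with $\gamma^{n}\leq u_{0}/2$. After
any history, capture occurs within $n$ turns with probability at least
$u_{0}/2$. Therefore it occurs with probability one.

For the second part, recall that a discounted perfect information game with
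finite move sets has a deterministic SPE \cite{fudenberg1983}. We again use
induction on $d(s)$. At a turn of the robber, attach a deterministic capturing
SPE to each of his moves and let him choose a best one. At a turn of a cop,
attach a deterministic capturing SPE to a move which decreases $d$, and
arbitrary deterministic SPE to his other moves. If some move gives him a
positive payoff, then each of his best moves leads to capture. Otherwise he is
indifferent, and we let him make the move which decreases $d$.
\end{proof}

So, for $\varepsilon>0$, subgame perfection eliminates the non-capturing
equilibria with $k\geq c(G)$ which are discussed in \cite{scar}.

\section{Concurrent SCAR\label{sec04}}

We return to simultaneous moves. We first show that $c(G)$ cops suffice when
$\varepsilon>0$, and then that they can be far too few when $\varepsilon=0$.

\subsection{Existence of a Capturing SPE\label{sec0401}}

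A nonempty set $X\subseteq S$ is a \emph{refuge} if at each $s\in X$ the robber
has a move which, whatever the cops do, avoids capture and keeps the state in
$X$. The next lemma is essentially the result of \cite{concurrent} that the
concurrent and classic cop numbers agree.

\begin{lemma}
\label{lem:refuge}A refuge exists iff $k<c(G)$. If $k\geq c(G)$, a positional
profile in which the cops give positive probability to all their moves is
capturing from every state.
\end{lemma}

\begin{proof}
Read a state as a position of classic CR with the robber to move. A safe move
leads to the same set of possible next positions in both games, and any other
move permits capture in both. Hence the robber wins classic CR from every
position of a refuge. Conversely, the positions from which he wins form a
refuge if there are any. This proves the first claim. For the second, consider
the finite Markov chain defined by the profile. The states from which $\tau$ is
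unreachable would form a refuge, so there are none.
\end{proof}

For $0<\eta<1/\Delta$, let $\Sigma_{\eta}$ be the set of positional profiles in
which every cop gives probability at least $\eta$ to each of his moves. The
robber is not restricted.

\begin{lemma}
\label{lem:tremble}There is a $\sigma\in\Sigma_{\eta}$ with the following
property at every state $s$. If $i$ is a cop and $\sigma^{i}(v|s)>\eta$, or if
$i$ is the robber and $\sigma^{i}(v|s)>0$, then $v$ maximizes $Q^{i}%
(s|a^{i}=\cdot)$.
\end{lemma}

\begin{proof}
The set $\Sigma_{\eta}$ is a product of polytopes, and the numbers
$Q^{i}(s|a^{i}=v)$ depend continuously on $\sigma$. Map $\sigma$ to the set of
$\rho\in\Sigma_{\eta}$ which, for all $i$ and $s$, maximize $\sum_{v}\rho
^{i}(v|s)Q^{i}(s|a^{i}=v)$, the payoffs being computed under $\sigma$. This
correspondence has nonempty convex values and a closed graph. By Kakutani's
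theorem it has a fixed point, which has the stated property.
\end{proof}

These profiles are capturing when $k\geq c(G)$. But a limit of capturing
profiles need not be capturing, so we require a bound which is uniform in
$\eta$.

\begin{theorem}
\label{thm:share}Let $k\geq c(G)$, $\gamma\in(0,1)$ and $\varepsilon
\in(0,\frac12]$. There is a positional profile which, for every $s_{0}\in S$,
is a capturing SPE of $\widetilde{\Gamma}_{k}(G|s_{0},\gamma,\varepsilon)$.
\end{theorem}

\begin{proof}
Fix $\eta$ and take $\sigma$ from Lemma \ref{lem:tremble}. By Lemma
\ref{lem:refuge}, $U(s)>0$ for all $s$. With the convention $U(\tau)=1/\gamma$
we have
\begin{equation}
U(s)=\sum_{a}\sigma(a|s)\,\gamma\,U(\mathbf{T}(s,a)). \label{eq:bellman}
\end{equation}
Put $\kappa=k\Delta/\varepsilon$. We claim that, for every player $i$,
\begin{equation}
\sigma^{i}(v|s)>0\quad\Rightarrow\quad U(s|a^{i}=v)\leq\kappa\,U(s).
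\label{eq:ratio}
\end{equation}
For the robber, the left side of the inequality equals $U(s)$. For a cop, a
most probable move has probability at least $1/\Delta>\eta$, so it is a best
move. His payoffs are nonnegative, and (P1) gives
\[
U(s)\geq Q^{i}(s)\geq\frac{1}{\Delta}Q^{i}(s|a^{i}=v)\geq\frac{\varepsilon
}{k\Delta}U(s|a^{i}=v).
\]
This proves (\ref{eq:ratio}).

Let $\lambda=(1-\gamma)/(2(k+1)\Delta\kappa)$, which does not depend on $\eta$.
Call a joint move $a$ \emph{heavy} at $s$ if $\sigma^{i}(a^{i}|s)\geq\lambda$
for all $i$. By (\ref{eq:ratio}), the joint moves which are not heavy
contribute to (\ref{eq:bellman}) at most
\[
\sum_{i}\ \sum_{v:\,\sigma^{i}(v|s)<\lambda}\sigma^{i}(v|s)\,U(s|a^{i}%
=v)\leq(k+1)\Delta\lambda\kappa\,U(s)=\frac{1-\gamma}{2}\,U(s).
\]
The heavy ones therefore contribute more than $\gamma U(s)$. Hence some heavy
joint move $f(s)$ satisfies $U(\mathbf{T}(s,f(s)))>U(s)$. When the moves $f(s)$
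are followed, $U$ strictly increases, so $\tau$ is reached within $|S|$ rounds.

Let $\eta\rightarrow0$ along a sequence on which $f$ is constant and $\sigma$
converges. In the limit profile every move of positive probability is a best
move, by continuity. So (\ref{eq:oneshot}) holds and the limit is an SPE. It
also gives each $f(s)$ probability at least $\lambda^{k+1}$. From every state
it therefore captures within $|S|$ rounds with probability at least
$\lambda^{(k+1)|S|}$, and so it is capturing.
\end{proof}

\subsection{A Family of Graphs with Cop Number Two\label{sec0402}}

The following one-round game shows what can go wrong at $\varepsilon=0$.

\begin{example}
\label{ex:bos}\normalfont Two cops and a robber each choose a color from
$\{1,2\}$. Capture occurs iff all three agree, and if they agree on $j$ the
captor is $C_{j}$. For $\varepsilon>0$ there is an equilibrium in which $R$
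mixes equally and $C_{j}$ chooses $j$ with probability $1-\varepsilon$. Its
capture probability is $\varepsilon(1-\varepsilon)$.

Now let $\varepsilon=0$, and suppose that in some equilibrium a capture on
color $j$ has positive probability. Then $C_{j}$ strictly prefers $j$ and never
chooses the other color. So $R$ can escape for certain, a contradiction. Thus
every equilibrium has capture probability zero.
\end{example}

We now build graphs in which every successful pursuit must pass through such a
game. Fix an integer $K\geq2$. Choose a prime $q$ with $2^{11}K^{9}\leq
q\leq2^{12}K^{9}$ and put
\[
m=2^{9}K^{6},\qquad\theta=2^{-8}K^{-4},\qquad\nu=K^{2}/q\leq2^{-11}K^{-7}.
\]
These numbers satisfy
\begin{equation}
q\geq2m,\qquad\frac{K^{2}}{m-K}\leq\theta,\qquad2mK\nu\leq\frac12
,\qquad2K^{2}\nu\leq\theta. \label{eq:const}
\end{equation}

A \emph{point} is an element of $\mathbb{F}_{q}^{2}$. A \emph{line} is an
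affine line with slope in $\{1,\ldots,2K\}$. It has \emph{color} 1 if its slope
is in $\{1,\ldots,K\}$, and color 2 otherwise. Every point lies on $K$ lines of
each color, and two lines have at most one common point. Partition the points
of each line $\ell$ into a set $B(\ell)$ of size $m$ and a set $W(\ell)$ of
size $q-m$.

The vertices of $G_{K}$ are the points, the lines, two \emph{posts} $b(\ell)$
and $w(\ell)$ for each line $\ell$, and two \emph{stations} $z_{1}(p)$ and
$z_{2}(p)$ for each point $p$. The edges are as follows.

\begin{enumerate}
\item A line $\ell$ is adjacent to each of its points.

\item The post $b(\ell)$ is adjacent to $\ell$ and to the points of $B(\ell)$.
The post $w(\ell)$ is adjacent to the points of $W(\ell)$.

\item For $j\in\{1,2\}$ the stations $z_{j}(p)$ form a clique $Z_{j}$, and
$z_{j}(p)$ is adjacent to $p$.

\item If $\ell$ has color $j$ and $p\in\ell$, then $z_{j}(p)$ is adjacent to
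$w(\ell)$, and $z_{3-j}(p)$ is adjacent to $b(\ell)$.
\end{enumerate}

\noindent The graph is connected and has $3q^{2}+6Kq\leq2^{26}K^{18}$ vertices.

Informally, a robber on $\ell$ is in immediate danger only when both posts are
occupied. He then flees through the large set $W(\ell)$, so a cop on $w(\ell)$
has a chance to win while a cop on $b(\ell)$ merely blocks. The color of $\ell$
determines which clique supplies the potential winner.

A state is a \emph{point state} or a \emph{line state} if the robber is on a
point $p$ or a line $\ell$, respectively. It is \emph{armed} if both stations
of $p$, respectively both posts of $\ell$, are occupied by cops, and
\emph{unarmed} otherwise. The same terms apply to a history according to its
last state. A cop \emph{touches} $\ell$ if his closed neighborhood meets
$\{\ell,b(\ell),w(\ell)\}$. When the robber is on $p$, a line through $p$ is
\emph{clear} if every cop who touches it is on a station of $p$.

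\begin{lemma}
\label{lem:geometry}The following hold on $G_{K}$ with $k\leq K$ cops.

\begin{enumerate}
\item Let the robber be on a point $p$. There is a clear line, and if the state
is armed there is one of each color. A clear line is a safe move. A cop can
move to a post of a clear line only from the station of $p$ adjacent to that post.

\item Let the robber be on a line $\ell$. A cop who is not on a post of $\ell$
has at most one point of $\ell$ in his closed neighborhood. If the state is
unarmed, at least $m-K$ points of $\ell$ are safe moves.

\item At an armed point state every safe move is a line. At an armed line state
there is no safe move.
\end{enumerate}
\end{lemma}

\begin{proof}
A cop touches $\ell$ iff he is on $\ell$, on a post of $\ell$, on a point of
$\ell$, or on a station of such a point. If the robber is on $p$, no cop is on
$p$. Hence a cop who is not on a station of $p$ touches at most one of the $2K$
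lines through $p$. There are at most $K$ such cops, and at most $K-2$ if the
state is armed. Stations are not adjacent to lines, and each post of a line
through $p$ is adjacent to exactly one station of $p$. This gives part 1.

If the robber is on $\ell$, no cop is on $\ell$. The closed neighborhood of a
point or a station contains only one point. The points adjacent to another line
$\ell^{\prime}$, or to one of its posts, lie on $\ell^{\prime}$. This proves
the first claim of part 2. If a post of $\ell$ is empty, it is adjacent to at
least $m$ points of $\ell$, none of which is adjacent to the other post. At
least $m-K$ of them are safe.

Finally, $N[p]$ consists of $p$, its two stations, the $2K$ lines through $p$
and one post of each of these lines. All but the lines belong to $N[z_{1}%
(p)]\cup N[z_{2}(p)]$. Also,
\[
N[\ell]=\{\ell,b(\ell)\}\cup B(\ell)\cup W(\ell)\subseteq N[b(\ell)]\cup
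N[w(\ell)].
\]
This gives part 3.
\end{proof}

\begin{lemma}
\label{lem:two}$c(G_{K})=2$.
\end{lemma}

\begin{proof}
With one cop no state is armed. By Lemma \ref{lem:geometry} the point and line
states then form a refuge, so $c(G_{K})\geq2$.

In classic CR, place one cop in $Z_{1}$ and one in $Z_{2}$, and let the cops
have the move. A robber on a station is caught at once. If he is on a point
$p$, the cops go to $z_{1}(p)$ and $z_{2}(p)$. His only safe moves are then
lines $\ell$ through $p$. The cops answer by occupying both posts of $\ell$,
and they capture him in the next round.

If he is on a line $\ell$ or on one of its posts, the cops go to the stations
of some $p\in\ell$. After his move he is on a station or a post of $\ell$,
where he is caught; or on $\ell$, which the cops answer as before; or on a
point, which is the previous case.
\end{proof}

\subsection{Non-existence of Capturing SPE\label{sec0403}}

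\begin{theorem}
\label{thm:main}Let $K\geq2$, $1\leq k\leq K$, $0<\gamma\leq1-1/K$ and
$0\leq\varepsilon\leq1/K$. Let $s_{0}$ be any state of $G_{K}$ with the robber
on a point. Then every SPE of $\widetilde{\Gamma}_{k}(G_{K}|s_{0}%
,\gamma,\varepsilon)$ satisfies
\[
\E\left[  \gamma^{T_{C}-1}\right]  \leq\varepsilon.
\]
In particular, when $\varepsilon=0$ every SPE has capture probability zero.
\end{theorem}

\begin{proof}
Fix an SPE $\sigma$. Let $\delta$ be the supremum of $U(h)$ over all point
histories $h$, on or off the equilibrium path. We assume $\delta>\varepsilon$
and derive a contradiction.

When a history $h$ is under discussion, $\pi=\sigma^{R}(\cdot|h)$ denotes the
robber's mixed move. By (\ref{eq:oneshot}),
\begin{equation}
U(h|a^{R}=v)\geq U(h),\quad\text{with equality if }\pi(v)>0.
\label{eq:robber}
\end{equation}
A cop who moves to $v$ earns at least $\pi(v)/K$, by (P2). Therefore
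\begin{equation}
\pi(v)\leq K\,Q^{i}(h)\leq K\,U(h)\quad\text{for every cop }C_{i}\text{ and
every }v\in N[x^{i}]. \label{eq:deter}
\end{equation}

\medskip\noindent\emph{Step 1. At every point or line history, }$U(h)\leq\nu$.

Let the robber move from a point to a clear line, and from a line to a
uniformly random point of it. The first kind of move is safe. For the second
kind, any given move of a cop captures for at most one of the robber's $q$
choices. So in each round he is captured with probability at most $K/q$, and
his expected loss is at most $K/(q(1-\gamma))\leq\nu$. In an SPE he does at
least as well.

\medskip\noindent\emph{Step 2. At every unarmed point or line history,
}$U(h)\leq\theta\delta$.

Let $\delta_{0}$ be the supremum of $U$ over these histories. At an unarmed
point history the robber can move to a clear line. By Lemma \ref{lem:geometry}%
, no cop can reach the post adjacent to an empty station of his point. So the
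next history is unarmed, and $U(h)\leq\gamma\delta_{0}$.

At an unarmed line history he can choose uniformly among at least $m-K$ safe
points. The next history is armed only if some cop moves to a station of the
chosen point, which has probability at most $K/(m-K)$. Together the two cases
give
\[
\delta_{0}\leq\gamma\delta_{0}+\frac{K}{m-K}\,\delta.
\]
Since $1-\gamma\geq1/K$, it follows from (\ref{eq:const}) that $\delta_{0}%
\leq\theta\delta$.

\medskip\noindent\emph{Step 3. Let }$h$\emph{ be a history with the robber on a
line }$\ell$\emph{. Then}
\begin{align}
Q^{i}(h)  &  \geq\frac{\nu}{2K^{3}} &  &  \text{if }h\text{ is armed and }%
C_{i}\text{ is on }w(\ell),\label{eq:winner}\\
Q^{i}(h)  &  \leq4\theta\delta &  &  \text{if }C_{i}\text{ is not on }w(\ell).
\label{eq:blocker}
\end{align}

By Step 2 we may assume that $h$ is armed. No move is safe, so (\ref{eq:deter})
and Step 1 give $\pi(v)\leq K\nu$ for all $v$. Let $J$ be the set of cops who
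are not on $w(\ell)$; it includes a cop on $b(\ell)$. Put
\[
u=\max_{i\in J}Q^{i}(h)\leq\nu,\qquad D=N[\ell]\cap\bigcup_{i\in J}N[x^{i}].
\]
By Lemma \ref{lem:geometry}, $D$ consists of $\ell$, $b(\ell)$, the points of
$B(\ell)$ and at most $K$ points of $W(\ell)$. Hence $|D|\leq2m$, and by
(\ref{eq:deter}) and (\ref{eq:const}),
\[
\pi(D)\leq2mKu\leq\frac12.
\]
All moves outside $D$ belong to $W(\ell)$. So some $v\in W(\ell)$ has
$\pi(v)\geq1/(2q)$. By (\ref{eq:deter}), every cop on $w(\ell)$ has payoff at
least $1/(2Kq)=\nu/(2K^{3})$. This is (\ref{eq:winner}).

Now take $i\in J$ and split $Q^{i}(h)$ over three events.

\begin{enumerate}
\item The robber moves into $D$. By (\ref{eq:robber}) this event contributes
$\pi(D)U(h)$ to the total payoff of the cops. So it contributes at most
$2mKu\cdot\nu\leq u/2$ to $Q^{i}(h)$.

\item The robber moves outside $D$ and is captured in this round. This has
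probability at most $U(h)\leq\nu$, and $C_{i}$ is not a captor. The
contribution is at most $\nu\varepsilon\leq\nu\delta$.

\item The robber moves outside $D$ and is not captured in this round. Then a
point history results. For any given moves of the cops, at most $K$ points have
an occupied station, and the robber chooses each with probability at most
$K\nu$. So an armed point history results with probability at most $K^{2}\nu$.
By Step 2 the contribution is at most $K^{2}\nu\delta+\theta\delta$.
\end{enumerate}

\noindent Using (\ref{eq:const}) we obtain $u\leq u/2+2\theta\delta$, which is
(\ref{eq:blocker}).

\medskip For the remaining steps fix a point history $h$ with $U(h)>\delta
/2>0$, and write $U=U(h)$. Let $p$ be the robber's vertex. By Step 2, $h$ is
armed. Let $D$ now be the set of the robber's moves which are not safe. Since
$|N[p]|=4K+3\leq6K$, (\ref{eq:deter}) gives
\begin{equation}
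\pi(D)\leq6K^{2}U\leq6K^{2}\nu\leq\frac12. \label{eq:unsafe}
\end{equation}
Every safe move is a line. Hence there is a color $j$ such that the set $F$ of
safe lines of color $j$ through $p$ has $\pi(F)\geq1/4$.

\medskip\noindent\emph{Step 4. Every cop }$C_{i}$\emph{ on }$z_{j}(p)$\emph{
has }$Q^{i}(h)\geq16\theta U$.

Let $\beta$ be the probability that the robber moves into $F$ and the next
history is armed. By (\ref{eq:robber}) and Steps 1 and 2,
\[
\frac{U}{4}\leq\pi(F)\,U\leq\gamma\beta\nu+\theta\delta\leq\gamma\beta
\nu+2\theta U.
\]
Hence $\gamma\beta\nu\geq U/8$.

For $\ell\in F$, cop $C_{i}$ can move to $w(\ell)$ but not to $b(\ell)$. For
each cop $C_{n}$ (possibly $n=i$), let $r_{n}(\ell)$ be the probability that
some cop other than $C_{i}$ and $C_{n}$ moves to $b(\ell)$. By independence,
\[
\beta\leq\sum_{n=1}^{k}\ \sum_{\ell\in F}\pi(\ell)\,\sigma^{n}(w(\ell
)|h)\,r_{n}(\ell).
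\]
Choose $n$ for which the inner sum is at least $\beta/K$. Let $C_{i}$ imitate
$C_{n}$ for one round: he moves to $w(\ell)$ with probability $\sigma
^{n}(w(\ell)|h)$ for each $\ell\in F$, and otherwise stays in place. With
probability at least $\beta/K$ the result is an armed history with the robber
on some $\ell\in F$ and $C_{i}$ on $w(\ell)$. By (\ref{eq:oneshot}) and
(\ref{eq:winner}),
\[
Q^{i}(h)\geq\gamma\cdot\frac{\beta}{K}\cdot\frac{\nu}{2K^{3}}\geq\frac
{U}{16K^{4}}=16\theta U.
\]

\medskip\noindent\emph{Step 5. The robber gains by switching to the other
color.}

Let $\ell^{\ast}$ be a clear line of color $3-j$. Only a cop on $z_{j}(p)$ can
move to $b(\ell^{\ast})$. Let $C_{i}$ be such a cop and put $\xi=\sigma
^{i}(b(\ell^{\ast})|h)$. By the equality case of (\ref{eq:oneshot}), the event
that he makes this move contributes exactly $\xi\,Q^{i}(h)$ to his payoff.

We bound this contribution from above. The part in which the robber moves into
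$D$ is at most $\pi(D)U\leq6K^{2}U^{2}$, by (\ref{eq:robber}) and
(\ref{eq:unsafe}). In the remaining part the robber moves safely to a line
$\ell$, while $C_{i}$ arrives at $b(\ell^{\ast})\neq w(\ell)$. By
(\ref{eq:blocker}) this part is at most $4\theta\delta\xi\leq8\theta U\xi$.
Step 4 now gives
\[
16\theta U\xi\leq6K^{2}U^{2}+8\theta U\xi,\qquad\text{that is,}\qquad\xi
\leq192K^{6}U.
\]
So the probability that any cop moves to $b(\ell^{\ast})$ is at most
$192K^{7}U$. The move $\ell^{\ast}$ is safe, and Steps 1 and 2 yield
\[
U(h|a^{R}=\ell^{\ast})\leq192K^{7}U\cdot\nu+\theta\delta\leq\left(  \frac
{192}{2048}+2\theta\right)  U<U.
\]
This contradicts (\ref{eq:robber}). We conclude that $U(s_{0})\leq\delta
\leq\varepsilon$.
\end{proof}

\begin{remark}
\normalfont The failure is not confined to the single value $\varepsilon=0$.
Fix $K$, $\gamma\leq1-1/K$ and $2\leq k\leq K$. By guessing the robber's moves
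and following Lemma \ref{lem:two}, cooperating cops guarantee a positive total
payoff which does not depend on $\varepsilon$. From a point state, even the
best SPE secures only an $O(\varepsilon)$ fraction of it as $\varepsilon
\rightarrow0$.
\end{remark}

\begin{remark}
\label{rem:notall}\normalfont In contrast to Theorem \ref{thm:turn}, Theorem
\ref{thm:share} does not extend to \emph{every} SPE. On $G_{K}$ with $2\leq
k\leq K$, let $X$ consist of the point states and the unarmed line states. In
$X$ let the cops stay in place, and let the robber move to a clear line or a
safe point. A single deviating cop cannot occupy two posts, so he cannot take
the play out of $X$. Outside $X$ use a positional equilibrium \cite{fink1964}
of the game which stops with zero payoffs on entering $X$. For any $\gamma$ and
$\varepsilon$ this is an SPE, and it never captures from $X$.
\end{remark}

\subsection{Selfish Cop Number\label{sec0404}}

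We adapt the definition of \cite{scar} to simultaneous moves and subgame
perfection, keeping the parameters explicit.

\begin{definition}
The \emph{concurrent selfish cop number} $\widetilde{c}_{s}(G|\gamma
,\varepsilon)$ is the least $k\geq1$ such that $\widetilde{\Gamma}_{k}%
(G|s_{0},\gamma,\varepsilon)$ has a capturing SPE for every $s_{0}\in S$. It is
$\infty$ if there is no such $k$.
\end{definition}

\begin{corollary}
\label{cor:number}Fix $\gamma\in(0,1)$.

\begin{enumerate}
\item If $\varepsilon\in(0,\frac12]$, then $\widetilde{c}_{s}(G|\gamma
,\varepsilon)=c(G)$ for every graph $G$.

\item If $c(G)=1$, then $\widetilde{c}_{s}(G|\gamma,0)=1$.

\item There are graphs $G$ with arbitrarily many vertices $n$ such that
$c(G)=2$ and $\widetilde{c}_{s}(G|\gamma,0)>\frac13n^{1/18}$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $k<c(G)$ and $s_{0}$ lies in a refuge, the robber can secure payoff zero, so
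no SPE is capturing. Together with Theorem \ref{thm:share} this gives part 1.
Part 2 follows because $\varepsilon$ has no effect when $k=1$. For part 3 take
$G_{K}$ with $K\geq\max\{2,1/(1-\gamma)\}$. Lemma \ref{lem:two} and Theorem
\ref{thm:main} give $c(G_{K})=2$ and $\widetilde{c}_{s}(G_{K}|\gamma,0)>K$,
while $n\leq2^{26}K^{18}\leq(3K)^{18}$.
\end{proof}

\section{Concurrent SCAR without Discounting\label{sec05}}

We now measure payoffs by the capture time itself. We also allow $r\geq1$
robbers, each a separate player, and put $N=k+r$. The set $S$ consists of the
placements of the $N$ players in which no robber shares a vertex with a cop.
Moves are simultaneous as before, and the game ends when some robber is
captured. At that moment each player $i$ receives a \emph{prize} $g^{i}%
\in[0,L]$, which may be any function of the last state and joint move. The
payoffs are
\[
Q^{i}=\E\left[  g^{i}-T_{C}\right]  \ \text{for a cop},\qquad Q^{i}=\E\left[
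g^{i}+T_{C}\right]  \ \text{for a robber}.
\]
They equal $-\infty$ and $+\infty$, respectively, when $\E[T_{C}]=\infty$. For
example, the prize may be a bounty $L$ divided among the captors alone.

We again need a bound on the capture time which is uniform in the trembles. It
comes from the following lemma about Markov chains. Its hypothesis says that
unlikely moves are not much more useful for ending the game than likely ones.

\begin{lemma}
\label{lem:entropy}Let $\sigma$ be a positional profile which is capturing from
every state. Let $t(s)$ be its expected capture time from $s$, with $t(\tau
)=0$, and let $M$ bound the number of joint moves at a state. Suppose that for
every $s$, with $a$ drawn from $\sigma(\cdot|s)$,
\begin{equation}
\Cov\bigl(-\log\sigma(a|s),\ t(\mathbf{T}(s,a))\bigr)\geq-\Lambda.
\label{eq:cov}
\end{equation}
Then $t(s_{0})\leq|S|\,M^{|S|}e^{\Lambda}$ for every $s_{0}\in S$.
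\end{lemma}

\begin{proof}
A \emph{plan} on $X\subseteq S$ assigns to each $s\in X$ a joint move $f(s)$ of
positive probability. Its weight is $\omega(f)=\prod_{s\in X}\sigma(f(s)|s)$.
It is \emph{acyclic} if the arcs $s\rightarrow\mathbf{T}(s,f(s))$ contain no
directed cycle or loop. Let $\mathcal{A}$ be the set of acyclic plans on $S$.
Let $\mathcal{B}$ be the set of acyclic plans which are defined on
$S\backslash\{z\}$ for some $z\in S$ and whose arcs lead from $s_{0}$ to $z$
(we allow $z=s_{0}$). The tree formula for mean hitting times
\cite[Chapter 6, Section 3]{freidlin}, a case of the all minors matrix tree
theorem \cite{chaiken1982}, states that
\begin{equation}
t(s_{0})=\frac{\omega(\mathcal{B})}{\omega(\mathcal{A})},\qquad\text{where
}\omega(\mathcal{F})=\sum_{f\in\mathcal{F}}\omega(f). \label{eq:tree}
\end{equation}

For $\alpha$ near $0$, let $\sigma_{\alpha}(\cdot|s)$ be the distribution on
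the support of $\sigma(\cdot|s)$ which is proportional to $\sigma
(\cdot|s)^{1-\alpha}$. The supports do not change, so (\ref{eq:tree}) holds for
$\sigma_{\alpha}$ with the same sets $\mathcal{A}$ and $\mathcal{B}$. A prime
will denote the derivative at $\alpha=0$. If $H_{s}\leq\log M$ is the entropy
of $\sigma(\cdot|s)$, then
\begin{equation}
(\log\sigma_{\alpha}(a|s))^{\prime}=-\log\sigma(a|s)-H_{s}. \label{eq:temper}
\end{equation}
We estimate $(\log t(s_{0}))^{\prime}$ in two ways.

First, let $P$ be the transition matrix on $S$, so that $t=(I-P)^{-1}\mathbf{1}$
and $t^{\prime}=(I-P)^{-1}P^{\prime}t$. By (\ref{eq:temper}), $(P^{\prime
}t)(s)$ is the covariance in (\ref{eq:cov}). The matrix $(I-P)^{-1}$ is
nonnegative, so $t^{\prime}\geq-\Lambda t$. Hence $(\log t(s_{0}))^{\prime}%
\geq-\Lambda$.

Second, put on each of $\mathcal{A}$ and $\mathcal{B}$ the probability
distribution proportional to $\omega$, and denote the entropies by
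$H_{\mathcal{A}}$ and $H_{\mathcal{B}}$. For $\mathcal{F}\in\{\mathcal{A}%
,\mathcal{B}\}$, the mean of $-\log\omega(f)$ over $\mathcal{F}$ is
$H_{\mathcal{F}}-\log\omega(\mathcal{F})$. Thus (\ref{eq:temper}) gives
\begin{align*}
(\log\omega(\mathcal{A}))^{\prime}  &  =H_{\mathcal{A}}-\log\omega
(\mathcal{A})-\sum_{s}H_{s},\\
(\log\omega(\mathcal{B}))^{\prime}  &  =H_{\mathcal{B}}-\log\omega
(\mathcal{B})-\sum_{s}H_{s}+\E_{\mathcal{B}}[H_{z}],
\end{align*}
where $z$ is the state omitted by the random plan. We have $H_{\mathcal{A}}%
\geq0$ and $H_{\mathcal{B}}\leq\log|\mathcal{B}|\leq\log(|S|M^{|S|-1})$.
Subtracting and using (\ref{eq:tree}), we get
\[
-\Lambda\leq(\log t(s_{0}))^{\prime}\leq\log\left(  |S|M^{|S|}\right)  -\log
t(s_{0}),
\]
which is the required bound.
\end{proof}

\begin{theorem}
\label{thm:time}Let $k\geq c(G)$ and $r\geq1$, and let the prizes lie in
$[0,L]$. The undiscounted game has a positional profile which, from every
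initial state, is an SPE with
\[
\E[T_{C}]\leq|S|\,\Delta^{N(|S|+L)}.
\]

\end{theorem}

\begin{proof}
Define $\Sigma_{\eta}$ as before, with no restriction on the robbers. Every
profile in it is capturing. Otherwise the states from which $\tau$ is
unreachable, projected onto the cops and the first robber, would form a refuge.
So $I-P$ is invertible throughout $\Sigma_{\eta}$, and the payoffs are finite
and continuous there. The proof of Lemma \ref{lem:tremble} therefore applies,
with its condition holding for each robber. Let $\sigma$ be the profile it provides.

We verify (\ref{eq:cov}) at a state $s$. For a move $v$ of player $i$ with
positive probability, put $\phi^{i}(v)=-\log\sigma^{i}(v|s)$. Let $t^{i}(v)$,
$\overline{g}^{i}(v)$ and $\psi^{i}(v)$ be the expected capture time, his
expected prize and his expected payoff, given $a^{i}=v$. Since $-\log
\sigma(a|s)=\sum_{i}\phi^{i}(a^{i})$, the covariance in (\ref{eq:cov}) equals
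$\sum_{i}\Cov(\phi^{i},t^{i})$. Moreover $\phi^{i}\geq0$, so
\[
\left\vert \Cov(\phi^{i},\overline{g}^{i})\right\vert =\left\vert \E\left[
\phi^{i}\cdot(\overline{g}^{i}-\E\overline{g}^{i})\right]  \right\vert \leq
L\,\E[\phi^{i}]\leq L\log\Delta.
\]
There are two cases.

\begin{enumerate}
\item For a robber, $t^{i}=\psi^{i}-\overline{g}^{i}$, and $\psi^{i}$ is
constant on the moves he uses.

\item For a cop, $t^{i}=\overline{g}^{i}-\psi^{i}$. If $\psi^{i}(v)<\psi
^{i}(v^{\prime})$, then $\sigma^{i}(v|s)=\eta\leq\sigma^{i}(v^{\prime}|s)$, and
so $\phi^{i}(v)\geq\phi^{i}(v^{\prime})$. Thus $\phi^{i}$ and $-\psi^{i}$ are
similarly ordered, and $\Cov(\phi^{i},-\psi^{i})\geq0$.
\end{enumerate}

\noindent In both cases $\Cov(\phi^{i},t^{i})\geq-L\log\Delta$. Lemma
\ref{lem:entropy}, with $M=\Delta^{N}$ and $\Lambda=NL\log\Delta$, gives
$t(s)\leq|S|\Delta^{N(|S|+L)}$ for all $s$, independently of $\eta$.

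Let $\eta\rightarrow0$ along a sequence on which $\sigma$ and $t$ converge. The
limits satisfy $t=\mathbf{1}+Pt$ with $t\geq0$. Iteration gives $\E[\min
(T_{C},n)]\leq t(s_{0})$ for all $n$, so the limit profile obeys the stated
bound. In particular $I-P$ is invertible at the limit, and the payoffs are
continuous there. Hence the limit profile satisfies (\ref{eq:oneshot}).

Since there is no discounting, we must still rule out general deviations. Let
player $i$ use any strategy from $s_{0}$, and let $s_{n}$ be the state after
round $n$. Put $\chi=-1$ for a cop and $\chi=1$ for a robber. Iterating
(\ref{eq:oneshot}) gives
\[
Q^{i}(s_{0})\geq\E\left[  \chi\min(T_{C},n)+g^{i}\mathbf{1}_{\{T_{C}\leq
n\}}+Q^{i}(s_{n})\mathbf{1}_{\{T_{C}>n\}}\right]  ,
\]
where the expectation refers to the deviation and the bounded function $Q^{i}$
to the limit profile. For a robber this inequality forces $\E[T_{C}]<\infty$.
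For a cop we may assume $\E[T_{C}]<\infty$, as otherwise his payoff is
$-\infty$. Letting $n\rightarrow\infty$ shows that the deviation pays at most
$Q^{i}(s_{0})$. The profile is positional and $s_{0}$ was arbitrary, so it is
an SPE.
\end{proof}

For $r=1$ the hypothesis $k\geq c(G)$ is necessary, because from a refuge the
robber can secure $T_{C}=\infty$. Note also that a bounty for the captors alone
does not raise the number of cops needed here. Every cop pays for the passage
of time, so he retains a stake in a rival's capture.

\section{Conclusion\label{sec06}}

In the games studied here, $c(G)$ selfish cops have a capturing SPE if the
moves are turn-based, or if every cop gains something from every capture. When
both conditions fail, even graphs of cop number two can require arbitrarily
many cops. Several questions remain.

\begin{enumerate}
\item \emph{Size of the gap.} We have not optimized the exponent $1/18$, and we
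have no general upper bound on $\widetilde{c}_{s}(G|\gamma,0)$. Is it finite
for every graph? How large can it be on $n$ vertices?

\item \emph{Restricted graphs.} The graphs $G_{K}$ contain large cliques. Is
$\widetilde{c}_{s}(G|\gamma,0)$ bounded on planar graphs, where $c(G)\leq3$
\cite{aigner1984}?

\item \emph{Patient players.} In Theorem \ref{thm:main} the graph is chosen
after the discount factor. On a fixed graph, do $c(G)$ winner-takes-all cops
suffice once $\gamma$ is close enough to one?
\end{enumerate}

\end{document}
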